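\documentclass[11pt,a4paper]{article}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\CER}{\mathrm{CER}}
\newcommand{\GG}{\mathcal{G}_{N,\Delta}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\vt}{\vartheta}
\allowdisplaybreaks

\title{Minimax estimation of local summaries of a bounded-degree graph\\
from multiple network data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
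We study $n$ independent centered Erd\H{o}s--R\'enyi networks whose location
graph has $N$ nodes and bounded degree. For every local summary of that graph,
such as a motif count or the number of nodes of a given degree, we determine the
minimax mean squared error up to constant factors, uniformly in $n$ and in the
known dispersion. The answer is expressed through a random-cluster posterior
probability, which also yields an optimal estimator. For fixed dispersion, we
find the exact constant $c$ such that about $c\log N$ networks are necessary and
sufficient to estimate the summary with error $o(N)$. This constant is always
smaller than the one needed to reconstruct the graph. For the global clustering
coefficient of graphs with at least $N/4$ paths of length two, we locate the
threshold to within a bounded number of networks.
\end{abstract}

\section{Introduction}

When the connections among $N$ nodes are measured $n$ times, the resulting
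networks can be viewed as noisy versions of one central graph $C$. The centered
Erd\H{o}s--R\'enyi (CER) model of \citet{Lun21} formalizes this view by flipping
each potential edge of $C$ independently with probability $\alpha$.
\citet{Bar26} showed that the expected numbers of edges, triangles and
length-two paths of a CER graph depend on $C$ only through the same three
counts, and estimated the resulting summaries by Gibbs sampling and by empirical
Bayes (EB). In their simulations the estimates are accurate for $n\geq100$ but
biased for $n=10$. This raises two questions. How many networks does a given
summary require? And must one be able to reconstruct $C$ in order to estimate it?

For dense graphs, three networks suffice to estimate subgraph densities
\citep{Cha22}; see \citet{Mac26} for a dynamic extension. Sparse graphs are
harder, because order $N$ true edges are mixed with order $N^2$ potential false
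ones. \citet{Bal17} study the error of uncorrected counts when the noise is low.
Thresholds are known for recovering a hidden sparse graph \citep{Din21,Hou26}
and for testing planted subgraphs against pure noise \citep{Jav18,Eli25}.
Optimal rates for motif counts are known under node sampling, which creates no
false edges \citep{Klu18}, and under local privacy, where the noise mechanism is
part of the design \citep{Ede23,Che26}. These results do not give the accuracy
with which the summaries of a sparse graph can be estimated from $n$ noisy
copies.

Our contribution has two parts, both for graphs of bounded degree. First, we
prove that, for known $\alpha$, the minimax risk for the number of copies of a
connected graph $H$ has order
\[
\min\Bigl\{N^2,\;N\,\frac{1-\vt_H}{\vt_H}\Bigr\},
\]
where $\vt_H$ is an explicit average posterior probability of recognizing a true
copy. The formula holds for all $n$ and $\alpha$, without logarithmic losses,
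and the risk of any local summary is that of its hardest motif. Second, for
fixed $\alpha$, we compute the sharp number of networks needed by every local
summary. At $\alpha=0.2$, for example, the triangle count requires about
$0.28\log N$ networks, and the length-two-path count and the clustering
coefficient $0.42\log N$. The number of connected components, which is not
local, requires $1.20\log N$, as does reconstruction. With the semi-conjugate
procedures of \citet{Bar26}, the edge and path counts of a bounded-degree graph
are inconsistent below $4.48\log N$.

\section{Modeling tools and properties}\label{sec:tools}

Fix an integer $\Delta\geq2$ and let $\GG$ be the set of simple graphs on
$\{1,\ldots,N\}$ with maximum degree at most $\Delta$. We observe independent
graphs $G_1,\ldots,G_n\sim\CER(C,\alpha)$, with $C\in\GG$ and
$\alpha\in(0,1/2)$. Let $S_{ij}$ be the number of observed graphs that contain
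the pair $ij$. These counts are sufficient and independent. Their law is
$\mu_1=\mathrm{Binomial}(n,1-\alpha)$ on the edges of $C$ and
$\mu_0=\mathrm{Binomial}(n,\alpha)$ elsewhere. Writing $\mu g$ for the integral
of $g$ under $\mu$, we set
\[
L(s)=\frac{\mu_1(s)}{\mu_0(s)}=\Bigl(\frac{1-\alpha}{\alpha}\Bigr)^{2s-n},
\qquad
\Lambda(\theta)=\log\Bigl\{\frac{(1-\alpha)^{1+\theta}}{\alpha^{\theta}}
+\frac{\alpha^{1+\theta}}{(1-\alpha)^{\theta}}\Bigr\},
\qquad
B=\{4\alpha(1-\alpha)\}^{n/2},
\]
so that $\mu_1L^\theta=e^{n\Lambda(\theta)}$ and $\mu_0L^{1/2}=B$. Proofs for
this section are in Appendix~\ref{app:tools}.

\subsection{Network summaries and motif counts}

A \emph{motif} is a connected graph $H=(V,E)$ with $v=|V|\geq2$ nodes and
maximum degree at most $\Delta$. Let $X_H(C)$ be the number of subgraphs of $C$,
not necessarily induced, that are isomorphic to $H$. The triangle count $T(C)$
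and the length-two-path count $P^{(2)}(C)$ are special cases.

\begin{definition}
A summary is a real function $f$ of finite graphs with maximum degree at most
$\Delta$ that is invariant under relabeling, additive over disjoint unions, and
zero on a single node. The coefficient of a motif $H=(V,E)$ in $f$ is
\[
\beta_H=\sum_{F\subseteq E}(-1)^{|E\setminus F|}f(V,F).
\]
The summary is local if $\beta_H\neq0$ for only finitely many non-isomorphic
motifs.
\end{definition}

\noindent The last normalization amounts to subtracting a known multiple of $N$.
The following is a standard consequence of M\"obius inversion.

\begin{proposition}\label{prop:mobius}
Every summary satisfies $f=\sum_H\beta_HX_H$, where the sum is over
non-isomorphic motifs. It is local whenever $f(C)=\sum_ig(C,i)$ and $g(C,i)$
depends only on the isomorphism type of the rooted ball of a fixed radius around
node $i$.
\end{proposition}

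\noindent Local summaries thus include degree frequencies, induced motif counts,
the sum of the local clustering coefficients, and the traces of powers of the
adjacency matrix.

\subsection{A random-cluster posterior for motifs}

Fix a motif $H=(V,E)$. A \emph{placement} is an injection
$a:V\to\{1,\ldots,N\}$, and $S_a=(S_{a(e)})_{e\in E}$ collects its counts. If
$F\subseteq E$ is the set of edges that $a$ maps to edges of $C$, then $S_a$ has
law
\[
P_F=\bigotimes_{e\in F}\mu_1\otimes\bigotimes_{e\in E\setminus F}\mu_0 .
\]
There are at most $N^{\kappa(F)}\Delta^{v}$ such placements, where $\kappa(F)$
is the number of connected components of $(V,F)$. This suggests giving $F$ a
prior proportional to $N^{\kappa(F)}$. The posterior is then a random-cluster
measure \citep{For72} on $H$, with cluster weight $N$ and edge weights $L(s_e)$.

\begin{definition}
For $s\in\{0,\ldots,n\}^E$, let
\begin{equation}\label{eq:w}
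\omega_s(F)=N^{\kappa(F)}\prod_{e\in F}L(s_e),
\qquad
w(s)=\frac{\omega_s(E)}{\sum_{F\subseteq E}\omega_s(F)}.
\end{equation}
The recognition probability of $H$ is $\vt_H=P_Ew\in(0,1)$.
\end{definition}

\noindent Here $w$ is the posterior probability that a placement is a copy of
$H$, and $\vt_H$ is its mean at a true copy. For a single edge, $\vt_H$ equals
\[
x=\mu_1\Bigl(\frac{L}{L+N}\Bigr).
\]

\begin{proposition}\label{prop:tree}
If $H$ is a tree, then $\vt_H=x^{v-1}$. For every motif,
$\vt_H\geq x^{v-1}\max\{x,1/2\}^{|E|-v+1}$.
\end{proposition}

\section{Minimax risk and empirical Bayes estimation}\label{sec:risk}

The minimax risk of a summary $f$ is
\[
R(f)=\inf_{\hat f}\sup_{C\in\GG}\EE_C\bigl[\{\hat f-f(C)\}^2\bigr],
\]
where $\hat f$ ranges over all functions of $G_1,\ldots,G_n$ and may depend on
$\alpha$. Our main result determines its order.

\begin{theorem}\label{thm:risk}
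For each motif $H$, let $r_H=\min\{N^2,N(1-\vt_H)/\vt_H\}$.

\noindent\textup{(a)} Let $f\neq0$ be a local summary. There are constants $K$
and $N_0$, depending only on $f$ and $\Delta$, such that for all $N\geq N_0$,
$n\geq1$ and $\alpha\in(0,1/2)$,
\[
K^{-1}\max_{H:\,\beta_H\neq0}r_H\;\leq\;R(f)\;\leq\;K\max_{H:\,\beta_H\neq0}r_H .
\]

\noindent\textup{(b)} Let $f$ be any summary and let $\beta_H\neq0$. Then
$R(f)\geq K^{-1}r_H$ for all $N\geq v$, $n\geq1$ and $\alpha\in(0,1/2)$, with
$K$ depending only on $f$ and $H$. This remains true if every connected
component of $C$ is known to be isomorphic to a subgraph of $H$.
\end{theorem}

\noindent In particular, cancellation between motifs never lowers the order of
the risk. By Proposition~\ref{prop:tree}, trees are the hardest motifs on a
given number of nodes, up to constants.

The upper bound is attained by centering $w$. For $J\subseteq E$, let $\sM_J$ be
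the operator that averages the coordinates in $J$ under $\mu_0$, and let
$\sD=\prod_{e\in E}(\sI-\sM_e)$ be the associated projection of \citet{Hoe48},
where $\sI$ is the identity. Define
\begin{equation}\label{eq:est}
\hat X_H=\frac{1}{|\Aut(H)|}\sum_a\frac{(\sD w)(S_a)}{P_E(\sD w)},
\end{equation}
where the sum is over all placements. Centering each edge to remove bias is the
idea behind the moment estimators of \citet{Cha22}. The optimality of
\eqref{eq:est} comes from applying it to the joint posterior probability $w$.

\begin{proposition}\label{prop:upper}
If $B\leq1/(16|E|)$, then $P_E(\sD w)\geq\vt_H/2$ and, for every $C\in\GG$, the
estimator $\hat X_H$ is unbiased for $X_H(C)$, with
\[
\Var_C(\hat X_H)\leq K\Delta^{2v}\,N\,\frac{1-\vt_H}{\vt_H},
\]
where $K$ depends only on $H$.
\end{proposition}

\noindent When the condition on $B$ fails, $r_H$ has order $N^2$ and the
estimator zero is rate-optimal. After tabulating $\sD w$ at its $(n+1)^{|E|}$
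arguments, \eqref{eq:est} takes $O(N^v)$ operations.

If $\alpha$ is unknown, we estimate it from $G_1$ and $G_2$ by solving
\begin{equation}\label{eq:alphahat}
2\hat\alpha(1-\hat\alpha)=d_{\mathrm H}(G_1,G_2)\Big/\binom N2,
\qquad\hat\alpha\in(0,1/2),
\end{equation}
where $d_{\mathrm H}$ is the Hamming distance; we put $\hat\alpha=1/4$ if there
is no solution. Equation \eqref{eq:alphahat} gives the marginal likelihood
estimator of \citet{Bar26} for two networks.

\begin{proposition}\label{prop:eb}
Fix $\alpha$ and let $n,N\to\infty$ with $n\leq\sqrt N$. Let
$\hat X_H^{\mathrm{EB}}$ be \eqref{eq:est}, computed from $G_3,\ldots,G_n$ with
$\hat\alpha$ in place of $\alpha$. Then, uniformly over $C\in\GG$,
\[
\{\hat X_H^{\mathrm{EB}}-X_H(C)\}^2=O_P\bigl(N(1-\vt_H)/\vt_H\bigr).
\]
\end{proposition}

We next turn to the global clustering coefficient
$\mathscr C(C)=3T(C)/P^{(2)}(C)$. We consider the coefficient of $C$ itself
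because, for bounded degrees and fixed $\alpha$, the population-level
coefficient of \citet{Bar26} tends to $\alpha$ whatever $C$ is. Let
$R(\mathscr C)$ be the minimax mean squared error over the graphs in $\GG$ with
$P^{(2)}(C)\geq N/4$.

\begin{corollary}\label{cor:gcc}
There are constants $K$ and $N_0$, depending only on $\Delta$, such that for all
$N\geq N_0$, $n\geq1$ and $\alpha\in(0,1/2)$,
\[
K^{-1}\min\Bigl\{1,\frac{1-x}{Nx^2}\Bigr\}\leq R(\mathscr C)\leq
K\min\Bigl\{1,\frac{1-x}{Nx^2}\Bigr\}.
\]
\end{corollary}

\noindent The accuracy is therefore limited by the denominator $P^{(2)}(C)$.
The upper bounds of this section are proved in Appendix~\ref{app:upper}, and the
lower bounds and Corollary~\ref{cor:gcc} in Appendix~\ref{app:lower}.

\section{Sample size thresholds}\label{sec:thr}

In this section $\alpha$ is fixed and $N\to\infty$. We ask when $R(f)=o(N^2)$,
that is, when the per-node value $f(C)/N$ can be estimated consistently. Proofs
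are in Appendix~\ref{app:thr}.

The \emph{loads} $(\ell_e)_{e\in E}$ of a motif are the coordinates of the point
of least Euclidean norm in the convex hull of the indicator vectors of its
spanning trees. This point is the lexicographically optimal base of
\citet{Fuj80}. A triangle with a pendant edge, for instance, has loads
$2/3,2/3,2/3,1$. Define
\[
c_H=\sup_{\theta\in[0,1]^E\setminus\{0\}}
\frac{\sum_e\theta_e\ell_e-1}{\sum_e\Lambda(\theta_e)},
\qquad
c_*=\frac1{\Lambda'(0)}=\frac{1}{(1-2\alpha)\log\{(1-\alpha)/\alpha\}}.
\]

\begin{theorem}\label{thm:thr}
Let $n/\log N\to c\in(0,\infty)$.

\noindent\textup{(a)} For every motif, $\vt_H=N^{-\gamma_H(c)+o(1)}$, where
\[
\gamma_H(c)=\sum_{e\in E}\max_{0\leq\theta\leq1}\{\theta\ell_e-c\Lambda(\theta)\}.
\]

\noindent\textup{(b)} Let $f\neq0$ be a local summary and
$c_f=\max\{c_H:\beta_H\neq0\}$. Then $R(f)=o(N^2)$ if $c>c_f$, whereas
$\liminf R(f)/N^2>0$ if $c<c_f$. Moreover, $c_f<c_*$.
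\end{theorem}

\noindent The distinction between interior maximizers and $\theta=1$ parallels
the two regimes of sparse mixture detection \citep{Don04}. Here, different edges
of one motif can be in different regimes. The next result makes the thresholds
explicit in important cases. Note that
$\Lambda(1)=\log[\{\alpha(1-\alpha)\}^{-1}-3]$.

\begin{corollary}\label{cor:thr}
\textup{(a)} If $H$ is a tree or is edge-transitive, then
\[
c_H=\max_{0<\theta\leq1}\frac{(v-1)\theta-1}{|E|\Lambda(\theta)},
\]
which equals $(v-2)/\{|E|\Lambda(1)\}$ when $v\leq4$.

\noindent\textup{(b)} For any sequence $n=n_N$, we have $R(\mathscr C)\to0$ if
and only if
\[
n-\frac{\log N}{2\Lambda(1)}\to+\infty .
\]

\noindent\textup{(c)} Let $n/\log N\to c\in(0,\infty)$. If $c<c_*$, the number
of connected components of $C$ has minimax risk of order $N^2$. If $c>c_*$, its
risk is $o(N^2)$, and some estimator $\hat C$ satisfies
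$\sup_{C\in\GG}\EE_Cd_{\mathrm H}(\hat C,C)=o(N)$.
\end{corollary}

\noindent The constant $c_*$ is the known Kullback--Leibler threshold for almost
exact recovery \citep{Din21,Hou26}. Part (c) shows that counting components
needs this many networks, while every local summary needs strictly fewer. By
Proposition~\ref{prop:eb}, the sufficient conditions in
Theorem~\ref{thm:thr}(b) and Corollary~\ref{cor:thr}(b) also give consistency in
probability when $\alpha$ is unknown.

Procedures that estimate the graph one pair at a time, by a common rule, miss
this gain. In the semi-conjugate specification of \citet{Bar26}, the prior on
$C$ is uniform over all graphs, and the EB estimate contains the pairs with
$S_{ij}\geq n/2$. Let $c_{\mathrm{sc}}=-2/\log\{4\alpha(1-\alpha)\}$.

\begin{proposition}\label{prop:edgewise}
Let $n/\log N\to c\in(0,\infty)$.

\noindent\textup{(a)} Let $\hat C$ be the EB estimate or a posterior draw under
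the semi-conjugate specification. If $c<c_{\mathrm{sc}}$, then for every
sequence $C\in\GG$ the numbers of edges and of length-two paths of $\hat C$,
divided by $N$, diverge in probability.

\noindent\textup{(b)} Suppose that, given the data, $\hat C$ contains each pair
independently with probability $q(S_{ij})$, where the function $q$ may depend on
$N$, $n$ and $\alpha$. If $c<c_*$, then $\{P^{(2)}(\hat C)-P^{(2)}(C)\}/N$ does
not tend to zero in probability uniformly over $\GG$.
\end{proposition}

\noindent Table~\ref{tab:thr} evaluates the constants at the three dispersions
used by \citet{Bar26}. Their simulations concern dense graphs, to which the
table does not apply.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
 & Triangles & Clustering coefficient & Components & Semi-conjugate bound\\
$\alpha$ & $1/\{3\Lambda(1)\}$ & $1/\{2\Lambda(1)\}$ & $c_*$ & $c_{\mathrm{sc}}$\\
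\midrule
0.1 & 0.159 & 0.239 & 0.569 & 1.958\\
0.2 & 0.283 & 0.424 & 1.202 & 4.481\\
0.3 & 0.589 & 0.883 & 2.951 & 11.471\\
\bottomrule
\end{tabular}
\caption{Asymptotic thresholds for $n/\log N$ on bounded-degree graphs. The last
column is the necessary condition in Proposition~\ref{prop:edgewise}(a).}
\label{tab:thr}
\end{table}

\begin{remark}
The variance bound in Proposition~\ref{prop:upper} is polynomial in $\Delta$,
and enlarging the class preserves lower bounds. Hence $c_H$ remains the
threshold for estimating $X_H(C)$ with error $o(N)$ when $\Delta=N^{o(1)}$.
Polynomially large degrees are not covered by our thresholds.
\end{remark}

\clearpage
\begin{center}
{\huge\bf Appendices}
\end{center}
\appendix

The appendices contain the proofs. We fix a motif $H=(V,E)$ and write
$\vt=\vt_H$ and $L_J(s)=\prod_{e\in J}L(s_e)$. Constants implicit in $\lesssim$
and $\gtrsim$ depend only on $H$, $f$ and $\Delta$, unless stated otherwise. For
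any function $g$ on $\{0,\ldots,n\}^E$ and any $F,J\subseteq E$,
\begin{equation}\label{eq:basic}
P_E(\sD g)=\sum_{F\subseteq E}(-1)^{|E\setminus F|}P_Fg,
\qquad
P_F(\sM_Jg)^2\leq P_{F\setminus J}\,g^2 .
\end{equation}
The identity follows by expanding $\sD$, and the inequality is Jensen's. Since
$P_F=L_FP_\varnothing$, definition \eqref{eq:w} says that
\begin{equation}\label{eq:Q}
w=\frac{\mathrm dP_E}{\mathrm dQ},
\qquad\text{where}\quad Q=\sum_{F\subseteq E}N^{\kappa(F)-1}P_F .
\end{equation}
In particular, $Qw=1$ and $Qw^2=\vt$.

\section{Summaries and random-cluster posterior: proofs}\label{app:tools}

\begin{proof}[Proof of Proposition~\ref{prop:mobius}]
Isolated nodes do not affect $f$, so we may regard it as a function of edge
sets. Put $\beta(A)=\sum_{F\subseteq A}(-1)^{|A\setminus F|}f(F)$. M\"obius
inversion gives $f(C)=\sum_A\beta(A)$, where $A$ ranges over the sets of edges
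of $C$. If $A$ is the union of two nonempty node-disjoint sets $A_1$ and $A_2$,
then $f(F)=f(F\cap A_1)+f(F\cap A_2)$, and both terms have alternating sum zero.
Only nonempty connected sets remain, which proves the expansion.

A ball of fixed radius has a bounded number of edges. If $H$ has more edges than
this bound, then for each node $i$ some edge of $H$ lies outside the ball around
$i$. Adding this edge to $F$, or deleting it, leaves the ball around $i$ in
$(V,F)$ unchanged. Hence the contribution of each node to $\beta_H$ is zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Draw $F$ with probability proportional to $\omega_s(F)$. Given the other edges,
$e$ belongs to $F$ with probability $L(s_e)/\{L(s_e)+1\}$ if they connect its
endpoints, and $L(s_e)/\{L(s_e)+N\}$ otherwise. Only the second case occurs in a
tree, which gives the first claim. In general, reveal the edges of a spanning
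tree $\mathcal T$ first. The chain rule gives
\[
w(s)\geq\prod_{e\in\mathcal T}\frac{L(s_e)}{L(s_e)+N}
\prod_{e\notin\mathcal T}\frac{L(s_e)}{L(s_e)+1}.
\]
Finally, $\mu_1\{L/(L+1)\}$ is at least $x$, and it equals
$1-\sum_s\mu_0(s)\mu_1(s)/\{\mu_0(s)+\mu_1(s)\}\geq1/2$.
\end{proof}

The upper bounds use the following properties of $w$.

\begin{lemma}\label{lem:w}
\textup{(a)} If $F\subsetneq E$, then $N^{\kappa(F)-1}P_Fw\leq1-\vt$ and
$N^{\kappa(F)-1}P_Fw^2\leq\vt(1-\vt)$.

\noindent\textup{(b)} If $\varnothing\neq J\subseteq E$, then
$P_{E\setminus J}\,w\leq(4B)^{|J|}\vt$ and $(\sM_Jw)^2\leq4B\,\sM_J(w^2)$.
\end{lemma}

\begin{proof}
For (a), subtract the term $F=E$ from $Qw=1$ and from $Qw^2=\vt$, and use
$P_Ew^2\geq\vt^2$.

For (b), fix all coordinates except $s_e$. Adding an edge cannot increase
$\kappa$, so $w$ is then proportional to $h=L/(L+t)$ for some $t\geq1$. The
substitution $s\mapsto n-s$ exchanges $\mu_0$ and $\mu_1$ and inverts $L$. Thus
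\[
\mu_0(h;L<1)=\mu_0\Bigl(\frac{L}{1+tL};L>1\Bigr)\leq\mu_0(h;L>1),
\qquad\text{and so}\qquad \mu_0h\leq2\mu_0(h;L\geq1).
\]
We have $\mu_0(L\geq1)\leq B$ by Markov's inequality and $\mu_1(L\geq1)\geq1/2$.
The Cauchy--Schwarz inequality gives $(\mu_0h)^2\leq4B\mu_0h^2$. Moreover, $h$
is increasing and $1/L$ is decreasing, so they are negatively correlated under
$\mu_1(\cdot\mid L\geq1)$. Therefore
\[
\mu_0(h;L\geq1)=\mu_1(h/L;L\geq1)
\leq\frac{\mu_0(L\geq1)}{\mu_1(L\geq1)}\,\mu_1h\leq2B\mu_1h,
\]
and $\mu_0h\leq4B\mu_1h$. Applying this to each coordinate of $J$ in turn proves
the first claim. For the second, apply $(\mu_0h)^2\leq4B\mu_0h^2$ to one
coordinate of $J$ and Jensen's inequality to the others.
\end{proof}

\section{Upper bounds: proofs}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By \eqref{eq:basic} and Lemma~\ref{lem:w}(b),
$P_E(\sD w)\geq\vt\{2-(1+4B)^{|E|}\}\geq\vt/2$.

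Let $g$ satisfy $\sM_eg=0$ for every $e$, as $\sD w$ does. Then $P_Fg=0$ for
$F\neq E$, and hence
\begin{equation}\label{eq:mean}
\EE_C\sum_ag(S_a)=|\Aut(H)|\,X_H(C)\,P_Eg .
\end{equation}
This proves unbiasedness.

Call two placements $a$ and $b$ \emph{linked} if the sets of pairs $a(E)$ and
$b(E)$ intersect and contain the same non-edges of $C$. If they are not linked,
then $g(S_a)$ and $g(S_b)$ are uncorrelated. Indeed, either they are
independent, or one of them involves a non-edge that the other does not, and
averaging over that count gives zero. If $b$ is linked to $a$, it embeds the
connected graph $H$ in $C\cup a(E)$, which has degrees at most $2\Delta$, and
its image meets $a(V)$. There are at most $v^2(2\Delta)^{v-1}$ such $b$ for each
$a$. Bounding each covariance by the mean of the two variances gives
\begin{equation}\label{eq:var}
\Var_C\sum_ag(S_a)\leq v^2(2\Delta)^{v-1}\Delta^v
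\sum_{F\subseteq E}N^{\kappa(F)}\Var_{P_F}(g).
\end{equation}

Now expand $\sD w=\sum_J(-1)^{|J|}\sM_Jw$. If $F\setminus J\neq E$, then
\eqref{eq:basic} and Lemma~\ref{lem:w}(a) give
\[
N^{\kappa(F)}\Var_{P_F}(\sM_Jw)\leq N^{\kappa(F\setminus J)}P_{F\setminus J}\,w^2
\leq N\vt(1-\vt).
\]
The remaining term is $N\Var_{P_E}(w)$, which obeys the same bound because
$0\leq w\leq1$. Substituting in \eqref{eq:var} and dividing by
$\{P_E(\sD w)\}^2\geq\vt^2/4$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:risk}]
By Proposition~\ref{prop:mobius}, it suffices to estimate each $X_H$ with risk
$\lesssim r_H$. Since $X_H(C)\leq N\Delta^v$, the estimator zero has risk
$\lesssim N^2$. Together with Proposition~\ref{prop:upper}, this settles the
case $B\leq1/(16|E|)$.

Otherwise, let $z=1/\{4\alpha(1-\alpha)\}$. Then $e^{\Lambda(1)}=4z-3\leq z^4$,
so $\mu_1L\leq B^{-8}\lesssim1$. Since
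$w\leq\omega_s(E)/\omega_s(\varnothing)=N^{1-v}L_E$, we get $\vt\lesssim1/N$.
Thus $r_H\gtrsim N^2$ for $N\geq N_0$, and the estimator zero suffices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eb}]
The distance $d_{\mathrm H}(G_1,G_2)$ is binomial with $\binom N2$ trials and
success probability $2\alpha(1-\alpha)$, whatever $C$ is. Hence
$\hat\alpha-\alpha=O_P(1/N)$. We condition on a value with
$|\hat\alpha-\alpha|\leq K'/N$ and bound the conditional mean squared error,
allowing constants to depend on $\alpha$ and $K'$. Deleting two networks changes
each $L(S_{ij})$, and therefore $\vt$ and $1-\vt$, by bounded factors. We may
thus write $n$ for the number of remaining networks.

Hats denote quantities computed at $\hat\alpha$. With $\eta=n/N$, the ratios
$\hat\mu_0/\mu_0$, $\hat\mu_1/\mu_1$, $\hat w/w$ and $(1-\hat w)/(1-w)$ are all
$1+O(\eta)$, uniformly. Since $\hat B\to0$, the normalizing constant
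$\hat\nu=\hat P_E(\hat\sD\hat w)$ satisfies $\hat\nu\gtrsim\vt$. Decompose
\[
\hat\sD\hat w=\sum_{J\subseteq E}g_J,
\qquad
g_J=\prod_{e\notin J}(\sI-\sM_e)\prod_{e\in J}(\sM_e-\hat\sM_e)\,\hat w .
\]

Consider first $g_\varnothing=\sD\hat w$. The proof of
Proposition~\ref{prop:upper} gives
$\Var_C\sum_ag_\varnothing(S_a)\lesssim N\vt(1-\vt)$. Also,
\[
|P_Eg_\varnothing-\hat\nu|\leq\sum_F|(P_F-\hat P_F)\hat w|
\lesssim\eta\min\{\vt,1-\vt\}.
\]
For $F\neq E$ this uses both parts of Lemma~\ref{lem:w}. For $F=E$ it uses the
fact that $\hat w$ can be replaced by $1-\hat w$. By \eqref{eq:mean}, this part
of the estimator has bias $\lesssim N\eta(1-\vt)\leq\sqrt{N(1-\vt)}$, as
required.

Now let $J\neq\varnothing$. The function $g_J$ depends only on the coordinates
in $E\setminus J$ and is centered under $\mu_0$ in each of them. We have
$|\prod_{e\in J}(\sM_e-\hat\sM_e)\hat w|\lesssim\eta^{|J|}\sM_Jw$. By
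\eqref{eq:basic} and Lemma~\ref{lem:w}, for $F\subseteq E\setminus J$,
\[
P_F\,g_J^2\lesssim\eta^{2|J|}B\sum_{F'\subseteq F}P_{F'}w^2
\lesssim\eta^{2|J|}B\,N^{1-\kappa(F)}\vt(1-\vt).
\]
The product $g_J(S_a)g_J(S_b)$ has mean zero unless $a(E\setminus J)$ and
$b(E\setminus J)$ contain the same non-edges of $C$. For each $a$, the number of
such $b$ is $\lesssim N^{\kappa(E\setminus J)}\leq N^{|J|+1}$. The number of $a$
that map a given $F\subseteq E\setminus J$ into $C$ is $\lesssim N^{\kappa(F)}$.
Therefore
\[
\EE_C\Bigl\{\sum_ag_J(S_a)\Bigr\}^2
\lesssim N^{|J|+1}\eta^{2|J|}B\cdot N\vt(1-\vt)
=n^2B\Bigl(\frac{n^2}{N}\Bigr)^{|J|-1}N\vt(1-\vt).
\]
For fixed $\alpha$, the factor $n^2B$ is bounded. Dividing by $\hat\nu^2$
finishes the proof.
\end{proof}

\section{Lower bounds: proofs}\label{app:lower}

Let $f$ be a summary with $\beta_H\neq0$. Let $R$ be its minimax risk over the
graphs on $N\geq v$ nodes whose components are isomorphic to subgraphs of $H$.
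By sufficiency, estimators may be taken to be functions of the counts. We prove
two bounds, with constants depending only on $f$ and $H$.

\subsection{Motifs that are rarely recognized}

The first bound changes the expected number of copies of $H$ while keeping all
other expected motif counts fixed. Matching lower-order counts in this way
follows \citet{Klu18}. The resulting duality with the variance of a linear
estimator is in the spirit of \citet{Pol19}. The main step is to hide an extra
copy of $H$ among order $N$ copies of each of its subgraphs, which produces the
measure $Q$ in \eqref{eq:Q}.

\begin{lemma}\label{lem:poisson}
$R+N\gtrsim\min\{N^2,N/\vt\}$.
\end{lemma}

\begin{proof}
\emph{The priors.} A \emph{type} is a pair $\tau=(U,F)$, where
$\varnothing\neq U\subseteq V$ and $F$ is a set of edges of $H$ within $U$.
Different pairs are different types, even when isomorphic. Let $k_0$ be the
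number of types and $\lambda=N/(12vk_0)$. For $|t|\leq\lambda/2$, put
\[
\lambda_{(U,F)}=
\begin{cases}
\lambda+t(-1)^{|E\setminus F|},&U=V,\\
\lambda,&U\neq V.
\end{cases}
\]
Let $\Gamma$ be the disjoint union of independent
$\mathrm{Poisson}(\lambda_\tau)$ numbers of copies, called \emph{pieces}, of
each type $\tau$. By additivity,
\begin{equation}\label{eq:priormean}
\EE_tf(\Gamma)=\EE_0f(\Gamma)+t\beta_H,
\qquad \Var_tf(\Gamma)\lesssim N.
\end{equation}
If $\Gamma$ has fewer than $N$ nodes, add isolated nodes to reach $N$. Draw
independent counts on all pairs, from $\mu_1$ on edges and $\mu_0$ elsewhere. If
there are exactly $N$ nodes, label them uniformly at random to obtain $C$ and
the data. Otherwise we say that there is an overflow. This has probability at
most $1/8$, by Markov's inequality.

Let $\phi\in[0,1]$ be a function of the data, set to zero on overflow. We will
show that
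\begin{equation}\label{eq:deriv}
\Bigl|\frac{\mathrm d}{\mathrm dt}\EE_t\phi\Bigr|\leq K_1\sqrt{\vt/N}
\end{equation}
for a constant $K_1$.

\emph{Reduction to a norm bound.} Fix $t$. Modify the experiment by adding an
extra copy of the node set $V$ to $\Gamma$ before padding. Fix the counts on its
pairs $e\in E$ at $s_e$, and draw all other new counts from $\mu_0$. Let $u(s)$
be the resulting mean of $\phi$. Adding one piece of type $(V,F)$ to $\Gamma$
then gives $\phi$ the mean $P_Fu$. Differentiating the Poisson probabilities and
using \eqref{eq:basic} and \eqref{eq:Q}, we obtain
\[
\frac{\mathrm d}{\mathrm dt}\EE_t\phi
=\sum_F(-1)^{|E\setminus F|}(P_Fu-\EE_t\phi)=P_E(\sD u)=Q(w\,\sD u).
\]
Since $Qw^2=\vt$, the Cauchy--Schwarz inequality reduces \eqref{eq:deriv} to
\begin{equation}\label{eq:bessel}
P_F(\sD u)^2\lesssim N^{-\kappa(F)}\qquad\text{for every }F\subseteq E.
\end{equation}

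Fix $F$. Let $U_1,\ldots,U_k$ be the node sets of the components of $(V,F)$, and
let $\delta$ be the set of edges of $H$ that join different $U_i$. Define
\[
u_0=\prod_{e\in\delta}(\sI-\sM_e)\,u\quad\text{if }k\geq2,
\qquad
u_0=u-\EE_t\phi\quad\text{if }k=1.
\]
In both cases $\sD u=\prod_{e\notin\delta}(\sI-\sM_e)u_0$. By \eqref{eq:basic},
it suffices to show that $P_{F'}u_0^2\lesssim N^{-k}$ for all $F'\subseteq F$.

\emph{Proof of the norm bound.} Fix $F'\subseteq F$, and let $\tau_i$ be the
type formed by $U_i$ and the edges of $F'$ within $U_i$. A \emph{selection} $a$
consists of one piece of each type $\tau_1,\ldots,\tau_k$ in $\Gamma$. It
determines a copy of $V$, and hence a vector of counts $S_a$ with law $P_{F'}$.
Put $Y=\sum_au_0(S_a)$.

For a Poisson variable $\xi$, we have $\EE[\xi g(\xi)]=\EE[\xi]\,\EE[g(\xi+1)]$,
the simplest case of the Mecke formula \citep{Las17}. Apply this to the numbers
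of pieces of the $k$ distinct types, and use the exchangeability of pieces of
the same type. Adding one piece of each type is the same as adding $(V,F')$, so
\begin{equation}\label{eq:mecke}
\EE_t[\phi Y]=\lambda_{\tau_1}\cdots\lambda_{\tau_k}\,P_{F'}(uu_0).
\end{equation}

Suppose that $k\geq2$. The coordinates in $\delta$ have law $\mu_0$ under
$P_{F'}$, so $u_0$ is an orthogonal projection of $u$ in $L^2(P_{F'})$. Thus
\eqref{eq:mecke} equals $\lambda^kP_{F'}u_0^2$. Given $\Gamma$, the terms of $Y$
are orthogonal. To see this, let $a$ and $b$ differ in their $i$th piece. Since
$H$ is connected, some $e\in\delta$ meets $U_i$. The count on $a(e)$ has law
$\mu_0$ and does not occur in $S_b$, while $\sM_eu_0=0$. The expected number of
selections is $\lambda^k$, so $\EE_tY^2=\lambda^kP_{F'}u_0^2$. The inequality
$(\EE_t[\phi Y])^2\leq\EE_tY^2$ now gives $P_{F'}u_0^2\leq\lambda^{-k}$.

If $k=1$, then $Y$ is compound Poisson, with mean $\lambda_{\tau_1}P_{F'}u_0$
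and variance $\lambda_{\tau_1}P_{F'}u_0^2$. By \eqref{eq:mecke}, its covariance
with $\phi$ also equals $\lambda_{\tau_1}P_{F'}u_0^2$. Hence
$P_{F'}u_0^2\leq1/\lambda_{\tau_1}\leq2/\lambda$. This proves \eqref{eq:bessel}
and \eqref{eq:deriv}.

\emph{Conclusion.} Let $t_0=\min\{\lambda/2,\sqrt{N/\vt}/(4K_1)\}$, and let
$\hat f$ have maximal risk $R'$. Let $\phi$ indicate that there is no overflow
and that $\hat f$ is closer to $\EE_{t_0}f(\Gamma)$ than to
$\EE_{-t_0}f(\Gamma)$. By \eqref{eq:deriv}, \eqref{eq:priormean} and Markov's
inequality, for a constant $K_2$,
\[
\frac12\leq\EE_{t_0}(1-\phi)+\EE_{-t_0}\phi
\leq\frac18+\frac{K_2(R'+N)}{t_0^2\beta_H^2}.
\]
Thus $R'+N\gtrsim t_0^2$.
\end{proof}

\subsection{Motifs that are occasionally missed}

The second bound shows that each unrecognized copy contributes a constant to the
risk. It uses the covariance method for Bayes risks \citep{Wei88}.

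\begin{lemma}\label{lem:glue}
$R\gtrsim N(1-\vt)$.
\end{lemma}

\begin{proof}
\emph{Choosing the edges to hide.} For $F\subsetneq E$, define
\[
p_F(s)=\min\Bigl\{1,\frac{\omega_s(F)}{\omega_s(E)}\Bigr\}\,
\mathbf 1\bigl\{\omega_s(F\cup A)\leq\omega_s(F)
\text{ for all }A\subsetneq E\setminus F\bigr\}.
\]
The indicator equals one when $F$ maximizes $\omega_s$ over the proper subsets
of $E$. Hence $1-w\leq2^{|E|}\sum_Fp_F$, and we can fix $F$ such that
\[
\varepsilon:=P_E\,p_F\geq4^{-|E|}(1-\vt).
\]
By construction, $p_FL_A\leq N^{\kappa(F)-\kappa(F\cup A)}$ for every
$A\subseteq E\setminus F$, including $A=E\setminus F$.

Since $\beta_H\neq0$, the function $f(V,\cdot)$ depends on the edges in
$E\setminus F$. There are therefore $F'\subseteq F$ and
$J\subseteq E\setminus F$ such that
\[
d:=f(V,F'\cup J)-f(V,F')\neq0 .
\]
By additivity, we may take $J$ to lie within one component $U$ of
$(V,F'\cup J)$. There are finitely many possible values of $d$, so
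$|d|\gtrsim1$. Let $U_1,\ldots,U_k$ be the components of $(V,F')$ inside $U$.

Let $p$ be obtained from $p_F$ by averaging the coordinates outside $J$ under
$\mu_1$. Then $0\leq p\leq1$, and $p$ has mean $\varepsilon$ under
$\mu_1^{\otimes J}$. Suppose that the endpoints of the edges in $A\subseteq J$
all lie in $j\geq1$ of the components $U_i$. Since $F'\subseteq F$, we have
$\kappa(F)-\kappa(F\cup A)\leq\kappa(F')-\kappa(F'\cup A)\leq j-1$, and so
\begin{equation}\label{eq:light}
pL_A\leq N^{j-1}.
\end{equation}

\emph{The prior.} Let $m=\lfloor N/v\rfloor$. Place $m$ disjoint copies of each
component $U_i$, with its edges from $F'$, at fixed positions, and leave the
other nodes isolated. A tuple $a\in\{1,\ldots,m\}^k$ chooses one copy of each
component. To \emph{glue} $a$ is to add the edges $J$ to these copies. In this
proof, $S_a$ denotes the counts on those $|J|$ pairs.

Draw a set $\mathcal M$ of tuples, no two of which share a copy, with
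probability proportional to $z^{|\mathcal M|}$, where $z=m^{1-k}$. Glue them to
obtain $C$. With $Z=|\mathcal M|$, the value $f(C)$ is a constant plus $dZ$.
Call a tuple \emph{free} if it shares no copy with a member of $\mathcal M$.
There are $(m-Z)^k$ free tuples.

Given the data $S$, the posterior of $\mathcal M$ is proportional to
$\prod_{a\in\mathcal M}zL_J(S_a)$. Consequently, for any function $g$,
\begin{equation}\label{eq:balance}
\EE\sum_{a\in\mathcal M}g(a,Z,S)=\EE\sum_{a\text{ free}}zL_J(S_a)\,g(a,Z+1,S).
\end{equation}
Put $y(Z)=z(m-Z)^k$. Since $L_J(S_a)$ has conditional mean one for a free tuple,
\eqref{eq:balance} gives $\EE[Zh(Z)]=\EE[y(Z)h(Z+1)]$ for every $h$. Take $h=1$
and use $y(Z)\geq m-kZ$. Then take $h(Z)=Z-y(Z)$, whose increments on
$\{0,\ldots,m\}$ are at most $k+1$. These choices give
\begin{equation}\label{eq:Z}
\EE Z\geq\frac{m}{k+1},\qquad \EE\{Z-y(Z)\}^2\leq(k+1)m .
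\end{equation}

\emph{The covariance inequality.} Let
\[
W=\sum_{a\in\mathcal M}p(S_a)-z\sum_{a\text{ free}}(pL_J)(S_a).
\]
By \eqref{eq:balance}, $\EE[\hat fW]=0$ for every estimator $\hat f$, while
$\EE[ZW]=\EE\sum_{a\in\mathcal M}p(S_a)=\varepsilon\EE Z$. The Cauchy--Schwarz
inequality and \eqref{eq:Z} yield
\[
\EE\{\hat f-f(C)\}^2\geq\frac{(d\,\varepsilon\,\EE Z)^2}{\EE W^2}
\gtrsim\frac{N^2\varepsilon^2}{\EE W^2}.
\]
It remains to show that $\EE W^2\lesssim N\varepsilon$.

We have $\EE[W\mid\mathcal M]=\varepsilon\{Z-y(Z)\}$, whose second moment is
$\lesssim N\varepsilon^2$ by \eqref{eq:Z}. Given $\mathcal M$, the two sums in
$W$ are independent, and the first has variance at most $m\varepsilon$. In the
second, tuples that share no copy contribute independent terms. Suppose that
$a$ and $b$ share exactly $j\geq1$ copies. Their common counts are indexed by
the set $A$ of edges of $J$ with both endpoints in the shared components. Let
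$\bar p$ be the $\mu_1$-average of $p$ over the coordinates in $J\setminus A$.
By \eqref{eq:light},
\[
\EE\bigl[(pL_J)(S_a)\,(pL_J)(S_b)\mid\mathcal M\bigr]
=\mu_0^{\otimes A}(L_A^2\bar p^{\,2})
=\mu_1^{\otimes A}(L_A\bar p^{\,2})\leq N^{j-1}\varepsilon .
\]
There are at most $\binom kjm^{2k-j}$ such pairs of tuples. The second term of
$W$ thus has conditional variance at most
\[
z^2\sum_{j=1}^k\binom kjm^{2k-j}N^{j-1}\varepsilon\lesssim N\varepsilon.
\qedhere
\]
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:risk}]
If $\vt>1/2$, Lemma~\ref{lem:glue} gives $R\gtrsim r_H$. If $\vt\leq1/2$, it
gives $R\gtrsim N$, and Lemma~\ref{lem:poisson} then gives
$R\gtrsim\min\{N^2,N/\vt\}\geq r_H$. This proves (b), and with it the lower
bound in (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gcc}]
By Proposition~\ref{prop:tree}, the path of length two has $\vt_H=x^2$, and the
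triangle has $\vt_H\geq x^2/2$ and $1-\vt_H\leq3(1-x)$. Theorem~\ref{thm:risk}
provides estimators $\hat T$ and $\hat P$ of $T(C)$ and $P^{(2)}(C)$ with risk
$\lesssim\min\{N^2,N(1-x)/x^2\}$. The upper bound follows from
\[
\Bigl|\frac{3\hat T}{\max\{\hat P,N/4\}}-\mathscr C(C)\Bigr|
\leq\frac4N\bigl\{3|\hat T-T(C)|+|\hat P-P^{(2)}(C)|\bigr\}.
\]

For the lower bound, let $C$ consist of $m=\lfloor N/6\rfloor$ known disjoint
triangles and of a graph $C'$ on the other $N-3m$ nodes, whose components are
paths with at most two edges. For large $N$, we have $P^{(2)}(C)\geq N/4$, and
$\mathscr C(C)=3m/\{3m+P^{(2)}(C')\}$ lies in $[1/2,1]$. An estimator of
$\mathscr C(C)$, truncated to this interval, therefore gives an estimator of
$P^{(2)}(C')$ whose error is at most $2N$ times as large. The counts outside
$C'$ are independent of those within it and have a known law. Apply
Theorem~\ref{thm:risk}(b) to $C'$. Replacing $N$ by $N-3m$ changes $x$ and $1-x$
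by factors of at most two.
\end{proof}

\section{Details on the sample size thresholds}\label{app:thr}

The function $\Lambda$ is strictly convex, with $\Lambda(0)=0$ and
$\Lambda'(0)>0$. Let $\mu^{(\theta)}=e^{-n\Lambda(\theta)}L^\theta\mu_1$. Under
this law, $\log L$ is a sum of $n$ independent, identically distributed bounded
variables with mean $\Lambda'(\theta)$.

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
Every spanning tree has at least $\kappa(F)-1$ edges outside $F$. Hence
\begin{equation}\label{eq:loads}
\sum_{e\notin F}\ell_e\geq\kappa(F)-1\qquad\text{for all }F\subseteq E.
\end{equation}
Equality holds for every sublevel set $F=\{e:\ell_e\leq t\}$. Indeed, write
$\ell$ as a convex combination of spanning trees. As $\ell$ has least norm,
$\langle\ell,\mathbf 1_{\mathcal T}\rangle\geq\langle\ell,\ell\rangle$ for all
spanning trees $\mathcal T$, with equality for those of positive weight in the
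combination. The latter are thus minimum spanning trees for the edge costs
$\ell$. Each of them contains a spanning forest of $(V,F)$, and so has exactly
$\kappa(F)-1$ edges outside $F$.

Let $\theta_e$ be the maximizer of $\theta\ell_e-c\Lambda(\theta)$ on $[0,1]$.
It is a nondecreasing function of $\ell_e$. For $t\in[0,1]$, the set
$F_t=\{e:\theta_e\leq t\}$ is therefore a sublevel set of $\ell$, and
\[
w(s)\leq\frac{\omega_s(E)}{\omega_s(F_t)}
=\prod_{e:\,\theta_e>t}L(s_e)N^{-\ell_e}.
\]
Taking logarithms and integrating over $t$ gives
$w(s)\leq\prod_e\{L(s_e)N^{-\ell_e}\}^{\theta_e}$. Its mean under $P_E$ yields
$\vt\leq N^{-\gamma_H(c)+o(1)}$.

Conversely, \eqref{eq:loads} gives
\[
w(s)\geq2^{-|E|}\min_F\frac{\omega_s(E)}{\omega_s(F)}
\geq2^{-|E|}\prod_e\min\{1,L(s_e)N^{-\ell_e}\}.
\]
Under $\mu^{(\theta_e)}$, the ratio $\log L/\log N$ tends in probability to
$y_e=c\Lambda'(\theta_e)$. A change of measure gives
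\[
\mu_1\min\{1,LN^{-\ell_e}\}\geq
N^{c\Lambda(\theta_e)-\theta_ey_e+\min\{0,\,y_e-\ell_e\}+o(1)}.
\]
By optimality, $y_e=\ell_e$ if $0<\theta_e<1$, while $y_e\geq\ell_e$ if
$\theta_e=0$ and $y_e\leq\ell_e$ if $\theta_e=1$. In each case the exponent is
$c\Lambda(\theta_e)-\theta_e\ell_e+o(1)$. This proves (a).

By the definition of $c_H$ and the compactness of $[0,1]^E$, we have
$\gamma_H(c)>1$ for $c<c_H$ and $\gamma_H(c)<1$ for $c>c_H$. Thus $r_H=N^2$
eventually in the first case, and $r_H=o(N^2)$ in the second.
Theorem~\ref{thm:risk} gives the two risk statements in (b). Finally,
$\ell_e\leq1$ and $\Lambda(\theta)\geq\theta\Lambda'(0)$ imply
$c_H\leq(1-1/|E|)c_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thr}]
With $b=\log\{(1-\alpha)/\alpha\}$, we have
$\Lambda'(\theta)=b\tanh\{(\theta+1/2)b\}$. This function is concave on
$[-1/2,\infty)$ and vanishes at $-1/2$. Hence
$\Lambda'(\theta)\geq\frac23(\theta+\frac12)\Lambda'(1)$ on $[0,1]$, and
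integration gives
\begin{equation}\label{eq:32}
\Lambda'(1)\leq\tfrac32\Lambda(1).
\end{equation}

(a) All loads equal $(v-1)/|E|$. This is clear for trees, and follows for
edge-transitive motifs from the uniqueness of the point of least norm. Hence
$\gamma_H(c)=\max_\theta\{(v-1)\theta-c|E|\Lambda(\theta)\}$, which gives the
formula for $c_H$. If $v\leq4$, convexity and \eqref{eq:32} give
\[
(v-2)\Lambda(\theta)\geq(v-2)\{1-\tfrac32(1-\theta)\}\Lambda(1)
\geq\{(v-1)\theta-1\}\Lambda(1),
\]
so the maximum is attained at $\theta=1$.

(b) By Corollary~\ref{cor:gcc}, $R(\mathscr C)\to0$ if and only if
$Nx^2\to\infty$. We have
\[
x=\frac{e^{n\Lambda(1)}}{N}\,\mu^{(1)}\Bigl(\frac{N}{L+N}\Bigr).
\]
The last factor is at most one, which proves necessity. For sufficiency, discard
networks if needed so that $n\Lambda(1)\leq0.6\log N$, while retaining the
stated divergence. By \eqref{eq:32}, under $\mu^{(1)}$ the variable $\log L$ has
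mean at most $0.9\log N$ and variance $O(\log N)$. The last factor therefore
tends to one, and $Nx^2\to\infty$.

(c) Let $f$ be the number of components minus the number of nodes. On a cycle
with $k$ edges, $f(V,F)=-|F|+\mathbf 1\{F=E\}$, so the cycle has coefficient
one. By (a), its threshold is at least $\{(k-1)\theta-1\}/\{k\Lambda(\theta)\}$.
This tends to $c_*$ if we let $k\to\infty$ and then $\theta\to0$. For $c<c_*$,
Theorem~\ref{thm:risk}(b) applied to a long enough fixed cycle gives
$R(f)\gtrsim N^2$.

For $c>c_*$, choose $\epsilon>0$ with $c\Lambda'(0)>1+\epsilon$, and let
$\hat C$ contain the pairs with $L(S_{ij})\geq N^{1+\epsilon}$. By Markov's
inequality, the expected number of false edges is at most $N^{1-\epsilon}$. By
the law of large numbers, the expected number of missed edges is $o(N)$. Each
edge changes the number of components by at most one, and that number is at most
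$N$. The plug-in estimator thus has risk at most
$N\,\EE_Cd_{\mathrm H}(\hat C,C)=o(N^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:edgewise}]
(a) The central binomial term gives $\mu_0(L\geq1)\geq\alpha B/(n+1)$. With
probability tending to one, at least $N^{2-c/c_{\mathrm{sc}}-o(1)}$ non-edges of
$C$ therefore have $S_{ij}\geq n/2$. The EB estimate contains all of them. Given
any value of the dispersion in $(0,1/2)$, a posterior draw contains each of them
independently with probability at least $1/2$. In both cases the average degree
of $\hat C$ diverges, and so does $P^{(2)}(\hat C)/N$, by convexity.

(b) Suppose that uniform consistency holds, and put $q_j=\mu_jq$. When $C$ is
empty, $\hat C$ is an Erd\H{o}s--R\'enyi graph with edge probability $q_0$. If
$Nq_0$ were bounded away from zero along a subsequence, each of the first
$\lfloor N/2\rfloor$ nodes would independently have two neighbors among the
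remaining nodes with probability bounded away from zero. This contradicts
consistency, so $Nq_0\to0$. Since $c\Lambda'(0)<1$, it follows that
\[
q_1\leq\mu_1(L>N)+Nq_0\to0 .
\]
Now let $C$ consist of $\lfloor N/3\rfloor$ disjoint triangles. Then
$P^{(2)}(C)/N\to1$, whereas
$\EE_CP^{(2)}(\hat C)\leq N(2q_1+Nq_0)^2=o(N)$, a contradiction.
\end{proof}

\end{document}
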